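\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
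\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\hPi}{\widehat{\mathbf{\Pi}}}
\newcommand{\hR}{\widehat{\mathbf{R}}}
\newcommand{\hU}{\widehat{\mathbf{U}}}
\newcommand{\hV}{\widehat{\mathbf{V}}}

\title{\bf A Short Proof of Consistency for Anomaly Detection
by Multiple Network Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the test of Chen et al.\ for an anomalous graph in a time
series of graphs, which compares consecutive score matrices estimated by
\emph{multiple adjacency spectral embedding} (MASE). Their main theorem says that
the test has asymptotic level $\alpha$ and is consistent, and they derive it from
a central limit theorem for MASE. We give a short, self-contained proof with no
limit theorem, eigenvector expansion or orthogonal alignment. One matrix identity
bounds the mean absolute error of the test statistic, and Markov's inequality then
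gives both level and power. The argument dispenses with three of the five original
hypotheses, holds for any number of graphs, and allows arbitrary dependence
between them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given graphs $\mathcal{G}^{(1)},\dots,\mathcal{G}^{(m)}$ observed in succession on
the vertex set $[n]=\{1,\dots,n\}$, we ask whether the edge probabilities have
changed between times $t$ and $t+1$. In a communication network, for example, the
groups may persist from month to month while the traffic between two of them
suddenly rises. \citet{chen} address this question by embedding all the graphs in
one estimated subspace, using the multiple adjacency spectral embedding (MASE) of
\citet{arroyo}, and rejecting when consecutive embeddings are far apart. Their
Theorem~1 states that a constant threshold gives a consistent asymptotically level
$\alpha$ test. The difficulty is that the subspace is estimated from the same
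noisy graphs that are then projected onto it.

Existing work on this problem can be grouped by its method of analysis.
Distributional methods first approximate the law of the estimates. The proof of
\citet{chen}, which follows the testing framework of \citet{tang}, is of this kind
and is the only proof of their theorem known to us. It starts from the central
limit theorem of \citet{arroyo}. That theorem requires a normal approximation, a
separate analysis of a bias matrix, and a subspace bound built on the
bias--variance analysis of \citet{fan}, which in turn uses a higher-order
expansion of spectral projections. \citet{zheng} obtain finer expansions and a
$\chi^2$ test under bounded coherence and bounded condition numbers. A second
group of methods changes the estimator. For instance, \citet{xie} studies a
bias-corrected joint embedding, and \citet{zhu} detects anomalies in
autoregressive networks through rowwise bounds for an unfolded embedding.

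Our approach keeps the original test and estimates only the size of its error. We
compare the statistic with the one that would be computed if the subspace were
known. If $\delta$ is the largest expected degree, the subspace error has order
$\delta^{-1/2}$ and the noise has spectral norm of order $\delta^{1/2}$. Their
product is therefore bounded, however strongly the two are dependent. The two
auxiliary estimates involved are known: a $\sin\Theta$ bound in the form given by
\citet{luo}, and a norm bound obtained by the method of \citet{bvh}. We prove both,
so that no work is left to a citation. Our contribution is the direct passage from
these estimates to the theorem.

Section~\ref{sec:setup} fixes the notation and the model, and
Section~\ref{sec:method} describes the test. Section~\ref{sec:theory} states the
theorem and the finite-sample bound behind it. Section~\ref{sec:discussion}
discusses the scope of the argument. All proofs are in Appendix~A.

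\section{Setup}
\label{sec:setup}

\subsection{Notation and Preliminaries}

We write $\|\bM\|$ and $\|\bM\|_F$ for the spectral and Frobenius norms, and
$\sigma_k(\bM)$ for the $k$-th largest singular value (zero if $k$ exceeds the
rank). For a real random variable $\xi$, put $\|\xi\|_{L^2}=(\e\xi^2)^{1/2}$.

Apart from the inequalities of Markov, Minkowski and Cauchy--Schwarz, we use two
textbook facts. The Eckart--Young inequality says that
$\sigma_{d+1}(\bA)\le\|\bA-\bP\|$ if $\bP$ has rank at most $d$. Hoeffding's lemma
says that $\e e^{u\xi}\le e^{u^2\ell^2/8}$ for all real $u$ if $\xi$ is centered
and takes values in an interval of length $\ell$.

\subsection{The Common Subspace Model for Time Series of Graphs}

\begin{definition}[Common Subspace Independent Edge Graphs; \citealp{arroyo}]
Let $\bV\in\real^{n\times d}$ have orthonormal columns. Let the \emph{score
matrices} $\bR^{(1)},\dots,\bR^{(m)}\in\real^{d\times d}$ be symmetric, and suppose
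that each $\bP^{(s)}=\bV\bR^{(s)}\bV^\top$ has entries in $[0,1]$. The matrices
$\bA^{(1)},\dots,\bA^{(m)}$ follow the \emph{COSIE model} if each $\bA^{(s)}$ is
symmetric with zero diagonal and has independent entries
$\bA^{(s)}_{ij}\sim\operatorname{Bernoulli}(\bP^{(s)}_{ij})$ for $i<j$.
\end{definition}

We impose no condition on the dependence between different graphs. As in
\citet{chen}, the score matrices have full rank. Define
\[
\delta_s=\max_{i}\sum_{j}\bP^{(s)}_{ij},\qquad
\delta=\max_s\delta_s,\qquad
\lambda_s=\sigma_d(\bR^{(s)}),\qquad
\varepsilon=\Bigl(\frac1m\sum_{s=1}^m\frac{\delta_s}{\lambda_s^2}\Bigr)^{1/2}.
\]
In the positive semidefinite setting of \citet{chen}, $\lambda_s$ is the smallest
eigenvalue of $\bR^{(s)}$. Indefinite score matrices are also allowed here.

\section{Methodology}
\label{sec:method}

MASE has two stages. First, for each $s$, the matrix
$\hV^{(s)}\in\real^{n\times d}$ collects $d$ \emph{leading} eigenvectors of
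$\bA^{(s)}$, that is, orthonormal eigenvectors whose eigenvalues are largest in
absolute value. Ties may be broken arbitrarily. Second, $\hV$ collects $d$ leading
left singular vectors of $\hU=(\hV^{(1)}\ \cdots\ \hV^{(m)})$. The estimated score
matrices are $\hR^{(s)}=\hV^\top\bA^{(s)}\hV$.

We work with the projections
\[
\bPi=\bV\bV^\top,\qquad
\hPi^{(s)}=\hV^{(s)}(\hV^{(s)})^\top,\qquad
\hPi=\hV\hV^\top .
\]
The columns of $\hV$ are leading eigenvectors of
$m^{-1}\hU\hU^\top=m^{-1}\sum_s\hPi^{(s)}$, as in the distributed estimator of
\citet{fan}. The two stages thus perform the same operation, and one lemma will
cover both.

Graph anomaly detection at time $t$ is the test of
\[
H_0^n:\ \bR^{(t)}=\bR^{(t+1)}\qquad\text{versus}\qquad
H_a^n:\ \bR^{(t)}\ne\bR^{(t+1)}.
\]
The test statistic and the size of the change are, respectively,
\[
T_n=\frac{\|\hR^{(t)}-\hR^{(t+1)}\|_F}{d^2}
\qquad\text{and}\qquad
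d_n=\|\bR^{(t)}-\bR^{(t+1)}\|_F .
\]

\section{Theory}
\label{sec:theory}

We consider a sequence of COSIE models indexed by $n$. The dimension $d$ is fixed,
while $m$ and $t$ may depend on $n$. The notion of consistency is that of
\citet{tang}.

\begin{definition}[Consistent Asymptotic Level $\alpha$ Test]
\label{def:consistent}
A sequence of tests is \emph{consistent and asymptotically of level $\alpha$} if,
for each $\eta>0$ and all sufficiently large $n$, the rejection probability is at
most $\alpha+\eta$ when $H_0^n$ holds and exceeds $1-\eta$ when $H_a^n$ holds.
\end{definition}

\begin{theorem}
\label{thm:main}
Suppose that there are $K<\infty$ and $n_1\ge3$ such that
\begin{equation}
\label{eq:hyp}
\min_{s}\delta_s\ge\log n
\qquad\text{and}\qquad
\varepsilon\sqrt{\delta}\le K
\qquad\text{for all } n\ge n_1 .
\end{equation}
Let $\alpha\in(0,1)$. There is a constant $C'$, depending only on $\alpha$ and $K$,
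such that for every $C>C'$ the test that rejects when $T_n\ge C$ has the following
properties.
\begin{enumerate}
\item If $n\ge n_1$ and $H_0^n$ holds, then $\pr(T_n\ge C)\le\alpha$.
\item Suppose that $d_n\neq0$ for infinitely many $n$, and let $b_1,b_2,\dots$ be
the nonzero terms of $(d_n)$ in order. If $\liminf_k b_k=\infty$, then the test is
consistent in the sense of Definition~\ref{def:consistent}.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem~\ref{thm:main} contains Theorem~1 of \citet{chen}. Two of their hypotheses
are $\min_s\delta_s=\omega(\log n)$ and $\varepsilon=O(\delta^{-1/2})$, and these
imply \eqref{eq:hyp}. The other three are their Assumptions 1--3, on the
delocalization of $\bV$, the edge variances and the covariance of the scores. We
do not need them. Their displayed statistic has the index $t-1$; we use $t+1$, as
their null hypothesis and their proof do.
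\end{remark}

As an illustration, take a stochastic block model with two equal blocks, where at
time $s$ the edge probability is $p_s$ within blocks and $q_s$ between them. Then
$d=2$ and
\[
\bR^{(s)}=\frac n2\begin{pmatrix}p_s&q_s\\ q_s&p_s\end{pmatrix},\qquad
\delta_s=\frac n2(p_s+q_s),\qquad
\lambda_s=\frac n2|p_s-q_s| .
\]
Suppose that $\rho_n\le|p_s-q_s|\le p_s+q_s\le K\rho_n$ for all $s$, where
$n\rho_n\ge2\log n$. Since
$\varepsilon\sqrt\delta\le\delta/\min_s\lambda_s\le K$, condition \eqref{eq:hyp}
holds. The test therefore detects any change with
$n(|p_t-p_{t+1}|+|q_t-q_{t+1}|)\to\infty$.

\subsection{Detectability Analysis}

Both parts of Theorem~\ref{thm:main} follow from one finite-sample bound on the
error of $d^2T_n$ as an estimate of $d_n$.

\begin{proposition}
\label{prop:error}
There is an absolute constant $c$ such that, whenever $n\ge3$ and
$\min_s\delta_s\ge\log n$,
\[
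\e\,\bigl|d^2T_n-d_n\bigr|
\;\le\;3d+16c^2\varepsilon\sqrt{d\delta}+8c\,\varepsilon\,d_n .
\]
\end{proposition}

The first term bounds the error that would remain if $\bV$ were known. The second
accounts for noise entering through the error in $\hV$, and it is bounded under
\eqref{eq:hyp}. The third accounts for signal lost through that error, and it is a
vanishing fraction of $d_n$.

\section{Discussion}
\label{sec:discussion}

\subsection{Limitations and Extensions}

Our constants are explicit but too large for calibrating a test. We also do not
recover the limiting distributions of \citet{arroyo} and \citet{zheng}, or the gain
in subspace accuracy from averaging independent graphs. Theorem~\ref{thm:main}
needs neither. In return, the argument covers temporally dependent graphs, a
direction raised by \citet{chen}, provided each graph has independent edges and
the stated marginal law. \citet{zheng} likewise observe that independence between
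graphs can be relaxed in their setting. Finally, the proof applies unchanged when
$d$ grows with $n$, if the condition in part~2 is replaced by $d_n/d^2\to\infty$
along the alternatives.

\subsection{Conclusion}

The level and consistency of the MASE test follow from first-order norm bounds. It
suffices that the largest expected degree of each graph be at least $\log n$, and
that the subspace error scale $\varepsilon$ times the noise scale $\sqrt\delta$
stay bounded.

\begin{thebibliography}{99}

\bibitem[Arroyo et~al.(2021)]{arroyo}
Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C.~E., and Vogelstein, J.~T.
(2021). Inference for multiple heterogeneous networks with a common invariant
subspace. \emph{Journal of Machine Learning Research}, 22(142):1--49.

\bibitem[Bandeira and van Handel(2016)]{bvh}
Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm
of random matrices with independent entries. \emph{Annals of Probability},
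44(4):2479--2506.

\bibitem[Chen et~al.(2025)]{chen}
Chen, G., Arroyo, J., Athreya, A., Cape, J., Vogelstein, J.~T., Park, Y., White,
C., Larson, J., Yang, W., and Priebe, C.~E. (2025). Multiple network embedding for
anomaly detection in time series of graphs. \emph{Computational Statistics \& Data
Analysis}, 203:108070. Numbering refers to arXiv:2008.10055.

\bibitem[Davis and Kahan(1970)]{dk}
Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a
perturbation.~III. \emph{SIAM Journal on Numerical Analysis}, 7(1):1--46.

\bibitem[Fan et~al.(2019)]{fan}
Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of
principal eigenspaces. \emph{Annals of Statistics}, 47(6):3009--3031.

\bibitem[Lata{\l}a et~al.(2018)]{lvy}
Lata{\l}a, R., van Handel, R., and Youssef, P. (2018). The dimension-free
structure of nonhomogeneous random matrices. \emph{Inventiones Mathematicae},
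214:1031--1080.

\bibitem[Luo et~al.(2021)]{luo}
Luo, Y., Han, R., and Zhang, A.~R. (2021). A Schatten-$q$ low-rank matrix
perturbation analysis via perturbation projection error bound. \emph{Linear
Algebra and its Applications}, 630:225--240. arXiv:2008.01312.

\bibitem[Tang et~al.(2017)]{tang}
Tang, M., Athreya, A., Sussman, D.~L., Lyzinski, V., Park, Y., and Priebe, C.~E.
(2017). A semiparametric two-sample hypothesis testing problem for random graphs.
\emph{Journal of Computational and Graphical Statistics}, 26(2):344--354.

\bibitem[Xie(2024)]{xie}
Xie, F. (2024). Bias-corrected joint spectral embedding for multilayer networks
with invariant subspace: entrywise eigenvector perturbation and inference.
arXiv:2406.07849.

\bibitem[Zheng and Tang(2022)]{zheng}
Zheng, R. and Tang, M. (2022). Limit results for distributed estimation of
invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306.

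\bibitem[Zhu(2026)]{zhu}
Zhu, X. (2026). Anomaly detection in autoregressive networks. arXiv:2608.15047.

\end{thebibliography}

\appendix
\section*{Appendix A: Proof}

\subsection*{Spectral embedding results}

We begin with the two known estimates. The first is a variant of the theorem of
\citet{dk}; it is the spectral norm case of \citet[Theorem~5]{luo}. It places no
restriction on the size of the perturbation, so no exceptional events will arise.

\begin{lemma}
\label{lem:sin}
Let $\bP=\bV\bR\bV^\top$ with $\bR$ symmetric and invertible. Let
$\bQ=\bU\bU^\top$, where $\bU$ collects $d$ leading eigenvectors of a symmetric
matrix $\bA$. Then $\|\bQ-\bPi\|\le2\|\bA-\bP\|/\sigma_d(\bR)$.
\end{lemma}

\begin{proof}
We have $\|(\bI-\bQ)\bA\|=\sigma_{d+1}(\bA)\le\|\bA-\bP\|$, and hence
$\|(\bI-\bQ)\bP\|\le2\|\bA-\bP\|$. Since $\bV=\bP\bV\bR^{-1}$, the claimed bound
holds for $\|(\bI-\bQ)\bV\|$. This norm equals $\|\bQ-\bPi\|$, because
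\[
(\bQ-\bPi)^2=\bPi(\bI-\bQ)\bPi+(\bI-\bPi)\bQ(\bI-\bPi)
\]
is block diagonal and both blocks have norm
$1-\sigma_d(\bU^\top\bV)^2=\|(\bI-\bQ)\bV\|^2$.
\end{proof}

The second estimate is the usual norm bound for a single random graph. Its proof
is given at the end of this appendix. Write $\bE^{(s)}=\bA^{(s)}-\bP^{(s)}$.

\begin{lemma}
\label{lem:norm}
If $n\ge3$ and $\delta_s\ge\log n$, then $\e\|\bE^{(s)}\|^2\le c^2\delta_s$, where
$c=210$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Put
\[
\bB=\bA^{(t)}-\bA^{(t+1)},\qquad
\bD=\bP^{(t)}-\bP^{(t+1)},\qquad
\bN=\bB-\bD=\bE^{(t)}-\bE^{(t+1)},
\]
and let $\theta=\|\hPi-\bPi\|$. Then $d^2T_n=\|\hPi\bB\hPi\|_F$ and
$d_n=\|\bD\|_F$. Since $\bPi\bD\bPi=\bD$,
\[
\hPi\bB\hPi-\bD=\bPi\bN\bPi+(\hPi-\bPi)\bB\hPi+\bPi\bB(\hPi-\bPi).
\]
The projections have rank $d$, so $\bB\hPi$ and $\bPi\bB$ have Frobenius norm at
most $d_n+\sqrt d\,\|\bN\|$. The triangle inequality now gives
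\begin{equation}
\label{eq:key}
\bigl|d^2T_n-d_n\bigr|
\le\|\bV^\top\bN\bV\|_F+2\theta\bigl(d_n+\sqrt d\,\|\bN\|\bigr).
\end{equation}

For the first term, let $x,y$ be columns of $\bV$. Then
\[
x^\top\bE^{(s)}y
=\sum_{i<j}(x_iy_j+x_jy_i)\,\bE^{(s)}_{ij}-\sum_i\bP^{(s)}_{ii}x_iy_i .
\]
The first sum is centered, with variance at most
$\frac14\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac12$. The second is a constant in
$[-1,1]$. Thus $\e\|\bV^\top\bE^{(s)}\bV\|_F^2\le\frac32d^2$, and so
$\e\|\bV^\top\bN\bV\|_F\le3d$.

For the second term, apply Lemma~\ref{lem:sin} first to $m^{-1}\sum_s\hPi^{(s)}$
with $\bR=\bI$, and then to each $\bA^{(s)}$ with $\bR=\bR^{(s)}$:
\[
\theta\le2\Bigl\|\frac1m\sum_{s=1}^m\bigl(\hPi^{(s)}-\bPi\bigr)\Bigr\|
\le\frac4m\sum_{s=1}^m\frac{\|\bE^{(s)}\|}{\lambda_s}.
\]
By Minkowski's inequality and Lemma~\ref{lem:norm},
\[
\|\theta\|_{L^2}\le\frac{4c}{m}\sum_{s=1}^m\frac{\sqrt{\delta_s}}{\lambda_s}
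\le4c\,\varepsilon
\qquad\text{and}\qquad
\bigl(\e\|\bN\|^2\bigr)^{1/2}\le2c\sqrt\delta .
\]
Cauchy--Schwarz gives $\e\theta\le4c\varepsilon$ and
$\e(\theta\|\bN\|)\le8c^2\varepsilon\sqrt\delta$. Taking expectations in
\eqref{eq:key} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=3+16c^2K$ and $C'=L/\alpha$, and fix $C>C'$. For $n\ge n_1$,
Proposition~\ref{prop:error} and \eqref{eq:hyp} give
\[
\e\,\bigl|d^2T_n-d_n\bigr|\le Ld+\frac{8cK}{\sqrt{\log n}}\,d_n .
\]
If $d_n=0$, Markov's inequality yields $\pr(T_n\ge C)\le L/(Cd)\le\alpha$. This is
part~1. If $d_n\ge2Cd^2$, it yields
\[
\pr(T_n<C)\le\pr\Bigl(\bigl|d^2T_n-d_n\bigr|>\frac{d_n}{2}\Bigr)
\le\frac{2Ld}{d_n}+\frac{16cK}{\sqrt{\log n}} .
\]
The hypothesis of part~2 says that $d_n\to\infty$ along those $n$ for which $H_a^n$
holds. Along these $n$ the last bound eventually applies and tends to zero.
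Together with part~1, this proves part~2.
\end{proof}

\subsection*{Proof of the Bound in Lemma~\ref{lem:norm}}

We use the moment comparison of \citet[Proposition~2.1]{bvh}, with an asymmetric
two-valued comparison matrix in the manner of \citet{lvy}, followed by the standard
net argument.

\begin{proof}
Write $\bA=\bA^{(s)}$, $\bP=\bP^{(s)}$ and $\bX=\bA-\e\bA$. The matrices $\bX$ and
$\bE^{(s)}$ differ only by the diagonal of $\bP$, so $\|\bE^{(s)}\|\le\|\bX\|+1$.
Let $r=\lceil\delta_s\rceil$. Then $n\le e^r$ and, since $\delta_s>1$, also
$r\le2\delta_s$. Let $\bY$ be a symmetric $2r\times2r$ matrix with zero diagonal,
whose entries above the diagonal are independent and equal $2$ or $-1$ with
probabilities $\frac13$ and $\frac23$. Both $\bX$ and $\bY$ are centered, and for
$i\ne j$ and $k\ge2$,
\[
\bigl|\e(\bX_{ij})^k\bigr|\le\bP_{ij}\le1\le\e(\bY_{ij})^k .
\]

Expand $\e\tr\bX^{2r}$ and $\e\tr\bY^{2r}$ as sums over closed walks of length $2r$
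in the complete graphs on $[n]$ and $[2r]$. A walk that uses some undirected edge
exactly once contributes zero. Group the other walks by \emph{shape}, that is, up
to relabeling of vertices. A shape has at most $r$ distinct edges, and hence
$v\le r+1$ vertices.

In the case of $\bX$, bound the term of each walk by the product of the $\bP_{ij}$
over a fixed spanning tree of its shape, and sum out the labels one leaf at a time.
The shape contributes at most $n\delta_s^{v-1}\le nr^{v-1}$. In the case of $\bY$,
it contributes at least its number of labelings, which is
$2r(2r-1)\cdots(2r-v+1)\ge2r\cdot r^{v-1}$. Therefore
\begin{equation}
\label{eq:compare}
\e\|\bX\|^{2r}\le\e\tr\bX^{2r}\le\frac{n}{2r}\,\e\tr\bY^{2r}
\le e^r\,\e\|\bY\|^{2r}.
\end{equation}

Let $\mathcal N$ be a maximal $\frac14$-separated set of unit vectors in
$\real^{2r}$. Comparing volumes gives $|\mathcal N|\le9^{2r}$. Every unit vector is
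within $\frac14$ of $\mathcal N$, so
$\|\bY\|\le2\max_{x\in\mathcal N}|x^\top\bY x|$. For a unit vector $x$, put
$Z=x^\top\bY x=\sum_{i<j}2x_ix_j\bY_{ij}$. Hoeffding's lemma gives
$\e\cosh(uZ)\le e^{9u^2/4}$. With $u=\frac23\sqrt r$, this implies
\[
\e Z^{2r}\le(2r)!\,u^{-2r}\,\e\cosh(uZ)\le e^r(3\sqrt r)^{2r}.
\]
Summing over $\mathcal N$ gives $\e\|\bY\|^{2r}\le e^r(54\sqrt r)^{2r}$, and then
\eqref{eq:compare} gives $\e\|\bX\|^{2r}\le(54e\sqrt r)^{2r}$. Hence
\[
\bigl(\e\|\bE^{(s)}\|^2\bigr)^{1/2}\le54e\sqrt{2\delta_s}+1\le210\sqrt{\delta_s}.
\qedhere
\]
\end{proof}

\end{document}
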